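# Universal Quantum Emulation from Single Copies of the Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown unitary is to be applied to a new quantum state, using only a collection of earlier inputs and their outputs. The existing emulator needs many identical copies of each of these states, at a cost that diverges as a spectral gap closes. We show that for inputs drawn from the training distribution, neither the copies nor the gap is necessary. Suppose that $N$ inputs are drawn independently from an arbitrary unknown distribution on an unknown $d$-dimensional subspace of a $D$-dimensional Hilbert space, and that every input and output is supplied once. We construct an emulator whose average infidelity on a fresh input is at most $72d^2/N$, for every $D$. We also prove that the resulting sample complexity $\Theta(d^2/\epsilon)$ is optimal, even when repeated copies are allowed. Up to logarithmic factors, the guarantee extends to noisy outputs and to inputs that are only concentrated near a subspace. A second emulator uses $\widetilde O(d^4/\epsilon)$ examples and $\mathrm{poly}(d,1/\epsilon,\log D)$ gates. For general quantum channels, one copy of each input is insufficient, but two copies are enough.

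## I. INTRODUCTION

A learner normally receives each example once. For classical data this is no restriction, since an example can be copied. For quantum data it is a severe one, because a single copy of an unknown state reveals almost nothing about it.

Marvian and Lloyd [1] showed that an unknown unitary $U$ can be emulated from unknown input states and their outputs, with a sample complexity independent of the Hilbert space dimension $D$. Their circuit reflects about the sample states, and builds each reflection from many identical copies by density matrix exponentiation [2]. For samples spanning $d$ dimensions, their bound is $\widetilde O\big(d^2\epsilon^{-1}(1-\lambda_\perp)^{-2}\big)$ copies, where the gap $1-\lambda_\perp$ depends on the samples and can be arbitrarily small. Later work on this emulator retains the same reflections [3]. The method therefore cannot start when the source never emits the same state twice.

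In this paper, we determine the sample complexity of emulation without repeated copies and without a gap. The examples are drawn independently from an arbitrary distribution on an unknown $d$-dimensional subspace, and the emulator is tested on a new draw from that distribution. Let $\epsilon^*$ be the smallest average infidelity that one emulator can guarantee for all such distributions and all $U$. For all $D\ge d\ge2$ and all even $N$, we prove

$$\frac{d^2-1}{4N+2d(d+1)}\ \le\ \epsilon^*\ \le\ \frac{72\,d^2}{N}. \tag{1}$$

We then remove the assumption of an exact subspace, and extend emulation to mixed states and general channels.

The obvious approaches fall short of Eq. (1). An emulator that first converts the examples to classical data needs $\Omega(D)$ of them even for $d=1$, since it must then estimate an unknown pure state (see, e.g., [4]). If the subspaces are known, one can perform tomography on the average state of an input-output pair. This state has about $d^4$ parameters, so the cost is of order $d^4/\epsilon$ [5]. The threshold search of [6], applied to a net of unitaries, gives $\widetilde O(d^4/\epsilon^2)$.

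Several related problems have been studied. In storage and retrieval of unitaries and isometries [7, 8], the learner chooses the probe states. No-free-lunch and generalization bounds for quantum neural networks [9] count distinct training states, and leave out the copies consumed in training. Refs. [10] treat single-copy quantum outputs with classical inputs. A general framework for quantum training sets was given in [11]. To our knowledge, no earlier emulator achieves a $D$-independent guarantee for arbitrary distributions when both inputs and outputs are unknown and given once.

Our algorithm rests on two principles. The first applies in a known subspace. Each candidate unitary defines a swap test on each example, and we combine all these incompatible tests into one measurement. This is a quantum version of exponential weighting [12], normalized as in the decoder of Beigi and Tomamichel [13]. Its error is bounded by the increment of a logarithmic potential. We control this increment by a volume-doubling inequality on the unitary group that holds for every input distribution. Removing logarithmic factors through local dimension, and through averaging over late sample sizes, are classical ideas [14].

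The second principle is that the subspace need not be known. Random dimension reduction [15] removes $D$ from problems whose answer is invariant under rotations, but it discards the information needed to produce a state in the original space. We show that this information can be stored and reattached to the learner's prediction, at a cost of $O(d/N)$ in fidelity. The construction uses the standard decomposition of covariant channels into irreducible parts (see, e.g., [16]), and it applies to any learner.

## II. PRELIMINARIES

We use the same letter for a unit vector and its projector. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Logarithms are natural, and integrals over unitaries use the Haar probability measure.

### A. The emulation problem

An *example* is a pair $(\psi,\phi)$ of pure states of $\mathbb C^D$, drawn from a distribution $\mu$ and held in registers $A$ and $B$. In the noiseless case $|\phi\rangle=U|\psi\rangle$. The state of $n$ independent examples is $\omega^{\otimes n}$, where $\omega=\mathbb E\,\psi\otimes\phi$.

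An *emulator* is a completely positive, trace-non-increasing map $\mathcal P$ from $A_1B_1\cdots A_nB_nA_{n+1}$ to one register. Here $A_{n+1}$ holds the new input. The missing trace is the probability of aborting, which we count as failure. The error is the average infidelity between the prediction and the unseen state $\phi_{n+1}$. Equivalently,

$$\mathrm{err}(\mathcal P)=1-\mathrm{Tr}\big[\omega^{\otimes(n+1)}F_{\mathcal P}\big],\qquad F_{\mathcal P}=(\mathcal P^*\otimes\mathrm{id}_{B_{n+1}})(\mathrm{SWAP}), \tag{2}$$

where $\mathcal P^*$ is the adjoint map. Note that $\|F_{\mathcal P}\|\le1$.

### B. Permutations and dimension reduction

Let $\pi_D$ denote the action of permutations, and of their linear combinations, on registers of dimension $D$. Schur–Weyl duality gives

$$(\mathbb C^D)^{\otimes n}=\bigoplus_\lambda\mathcal Q^D_\lambda\otimes\mathcal S_\lambda ,$$

where $\lambda$ runs over Young diagrams with $n$ boxes and at most $D$ rows. Collective unitaries act on $\mathcal Q^D_\lambda$. Permutations act on $\mathcal S_\lambda$, which does not depend on $D$.

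Fix $k\le D$. The reduction map $\mathcal R$ of [15] measures $\lambda$ and aborts if $\lambda$ has more than $k$ rows. Otherwise it replaces $\mathcal Q^D_\lambda$ by the maximally mixed state of $\mathcal Q^k_\lambda$. Let $z\in\mathbb C[S_n]$ be the central projector onto diagrams with at most $k$ rows. Then

$$\mathrm{Tr}[\mathcal R(\xi)\,\pi_k(x)]=\mathrm{Tr}[\xi\,\pi_D(zx)]\qquad\text{for all }x\in\mathbb C[S_n]. \tag{3}$$

If all registers lie in one $k$-dimensional subspace, $\mathcal R$ identifies it with $\mathbb C^k$ through a Haar-random unitary.

### C. Subroutines

The following known results are used only for our gate-efficient statements. Here $\eta$ is the allowed circuit error or failure probability.

* **(S1)** The Schur transform, with Young's orthogonal basis on $\mathcal S_\lambda$, takes $\mathrm{poly}(n,\log D,\log(1/\eta))$ gates [17].
* **(S2)** Store a register $L^2(\mathrm U(k))$ in the Peter–Weyl basis, starting from the constant function. Then $n$ applications of $g$ or $g^\dagger$, controlled by its value $g$, take $\mathrm{poly}(n,k,\log(1/\eta))$ gates, using Clebsch–Gordan transforms [18].
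* **(S3)** A state of dimension $q$ can be estimated to infidelity $\epsilon$ from $O((q^2+\log(1/\eta))/\epsilon)$ copies, with polynomially many gates [5].

## III. THE ALGORITHM

For $V\in\mathrm U(k)$, define the operators

$$T_V=(I\otimes V)\,\mathrm{SWAP}\,(I\otimes V^\dagger),\qquad K_V=\frac{3I+T_V}{4}$$

on $\mathbb C^k\otimes\mathbb C^k$. We have $\mathrm{Tr}[T_V(\psi\otimes\phi)]=|\langle\phi|V|\psi\rangle|^2$. The operator $K_V$ gives weight $1$ to a pair that passes the swap test for $V$, and weight $1/2$ to a pair that fails. On $n$ examples, put

$$G_n=\int K_V^{\otimes n}\,dV,\qquad M_n(V)=\int_0^\infty(G_n+s)^{-1}K_V^{\otimes n}(G_n+s)^{-1}\,ds. \tag{4}$$

Then $2^{-n}I\le G_n\le I$, $M_n(V)\ge0$ and $\int M_n(V)\,dV=I$. Thus $M_n$ is a measurement with outcomes in $\mathrm U(k)$.

The algorithm receives an even number $N$ of examples and has one parameter, the working dimension $k$.

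**(i)** Choose $n$ uniformly from $N/2,\dots,N-1$, and keep the first $n$ examples.

**(ii)** Move all registers to dimension $k$, storing the factor $\mathcal Q^D$ of the output registers.

**(iii)** Perform the measurement $M_n$, and apply the outcome $V$ to the new input.

**(iv)** Use the stored factor to return the prediction to $\mathbb C^D$.

Steps (ii) and (iv) are defined precisely by Theorem 5 below. If $D=k$, they can be omitted.

**Theorem 1.** *Suppose that every $\psi$ lies in a subspace $\mathcal H$ of dimension $d\ge2$, that every $\phi$ lies in $U\mathcal H$, and that $\mathbb E|\langle\phi|U|\psi\rangle|^2\ge1-\delta$. With $k=d$, the error of the algorithm is at most*

$$9\delta+\frac{72\,d^2}{N}. \tag{5}$$

The algorithm is given no information about $\mu$, $\mathcal H$, $U$ or $\delta$. The examples need not even determine $U$ on $\mathcal H$.

### A. How it works: A logarithmic potential

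In this subsection $D=k$. Let $F_n=\int M_n(V)\otimes T_V\,dV$ be the operator in Eq. (2) for step (iii).

**Proposition 2.** *For every $n$,*

$$I-F_n\le4\big(\log G_n\otimes I-\log G_{n+1}\big). \tag{6}$$

**Proof.** The logarithm is operator concave, so it lies below its tangent. That is, for positive definite $X$ and $X+Y$,

$$\log(X+Y)\le\log X+\int_0^\infty(X+s)^{-1}Y(X+s)^{-1}ds .$$

Take $X=G_n\otimes I$ and $Y=-\frac14\int K_V^{\otimes n}\otimes(I-T_V)\,dV$. Then $X+Y=G_{n+1}$, and the integral equals $-\frac14(I-F_n)$. ∎

Define the potential $g_n=-\mathrm{Tr}[\omega^{\otimes n}\log G_n]$. Averaging Eq. (6) over the choice of $n$ gives

$$\text{error of step (iii)}\ \le\ \frac8N\,\big(g_N-g_{N/2}\big). \tag{7}$$

Although the operators $K_V$ do not commute, $g_n$ lies between two classical free energies. Write $\ell(V)=1-\mathbb E|\langle\phi|V|\psi\rangle|^2$.

**Proposition 3.** *For every $n$,*

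$$-\log\int e^{-n\ell(V)/4}\,dV\ \le\ g_n\ \le\ -\log\int e^{-n\ell(V)/2}\,dV. \tag{8}$$

**Proof.** Jensen's inequality gives

$$g_n\ge-\log\mathrm{Tr}[\omega^{\otimes n}G_n]=-\log\int\big(1-\ell(V)/4\big)^n dV,$$

which implies the first bound.

For the second, let $q$ be the probability density proportional to $e^{-n\ell/2}$. Since $G_n$ is the $q$-average of $K_V^{\otimes n}/q(V)$, operator concavity gives

$$\log G_n\ge\int q(V)\big[\log K_V^{\otimes n}-\log q(V)\big]\,dV .$$

Now $-\log K_V=\frac{\log2}{2}(I-T_V)$, and its expectation in $\omega$ is at most $\ell(V)/2$. Hence $g_n\le\int q\,(n\ell/2+\log q)\,dV$, which equals the right-hand side of Eq. (8). ∎

Bounding $g_N$ by itself would cost a factor $\log(N/k^2)$. To bound the difference in Eq. (7), consider the following seminorm on $k\times k$ matrices, and its partition function on $\mathrm U(k)$:

$$\|Y\|_\mu^2=\tfrac12\,\mathbb E\,\big\|[Y,\psi]\big\|_2^2,\qquad Z(\beta)=\int e^{-\beta\|W\|_\mu^2}\,dW. \tag{9}$$

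**Proposition 4.** *For every distribution $\mu$ and every $\beta>0$, we have $Z(\beta)\le81^{k^2}Z(4\beta)$.*

**Proof.** The seminorm is unchanged by taking adjoints or adding multiples of $I$. It also obeys the Leibniz inequality

$$\|XY\|_\mu\le\|X\|_\mu\|Y\|+\|X\|\,\|Y\|_\mu .$$

Let $\mathcal B_r$ be the set of unitaries with $\|W\|_\mu\le r$, and let $v(r)$ be its Haar measure. The set $\mathcal B_{2r}$ lies in the unit ball of the norm

$$|Y|=\max\{\|Y\|,\ \|Y\|_\mu/(2r)\}$$

on a real vector space of dimension $2k^2$. Choose a maximal subset of $\mathcal B_{2r}$ whose pairwise distances exceed $1/4$. The balls of radius $1/8$ about its points are disjoint and lie in the ball of radius $9/8$. The subset therefore has at most $9^{2k^2}$ points.

Each $W\in\mathcal B_{2r}$ is within distance $1/4$ of one of these points, say $V$. Then

$$\|V^\dagger W\|_\mu=\|V^\dagger(W-V)\|_\mu\le2r\,\|W-V\|+\|W-V\|_\mu\le r .$$

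So $81^{k^2}$ translates of $\mathcal B_r$ cover $\mathcal B_{2r}$, and $v(2r)\le81^{k^2}v(r)$. The claim follows from $Z(\beta)=\int_0^\infty e^{-u}\,v\big(\sqrt{u/\beta}\big)\,du$. ∎

Suppose now that $\ell(U)\le\delta$. Since $\ell(V)=\frac12\mathbb E\|V\psi V^\dagger-\phi\|_2^2$, the triangle inequality gives $\big|\sqrt{\ell(UW)}-\|W\|_\mu\big|\le\sqrt\delta$. Therefore

$$\tfrac12\|W\|_\mu^2-\delta\ \le\ \ell(UW)\ \le\ 2\|W\|_\mu^2+2\delta .$$

Proposition 3 then yields

$$g_N\le N\delta-\log Z(N),\qquad g_{N/2}\ge-N\delta/8-\log Z(N/16).$$

Using Proposition 4 twice in Eq. (7), we obtain

$$\text{error of step (iii)}\ \le\ 9\delta+\frac{16\log(81)\,k^2}{N}\ \le\ 9\delta+\frac{71k^2}{N}. \tag{10}$$

### B. Removing the ambient dimension

Let $\mathcal P$ be any channel from $a$ input registers and $n\ge1$ output registers to one register, all of dimension $k$. Its *twirl* $\overline{\mathcal P}$ applies a common random unitary to the input registers, and an independent common random unitary $g^\dagger$ to the output registers. It then runs $\mathcal P$ and applies $g$ to the prediction. A guarantee that holds in all bases passes from $\mathcal P$ to $\overline{\mathcal P}$.

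**Theorem 5.** *There are completely positive, trace-non-increasing maps $\mathcal P^D$ on registers of each dimension $D\ge k$, with the following properties.*

*(a) If the input registers and the output registers lie in two $k$-dimensional subspaces, then $\mathcal P^D$ acts as $\mathcal P^k$ on these subspaces. Moreover, $F_{\mathcal P^D}=\pi_D(f)$ for a self-adjoint $f\in\mathbb C[S_a\times S_{n+1}]$ that is independent of $D$ and satisfies $\|f\|\le1$.*

*(b) The map $\mathcal P^\perp=\overline{\mathcal P}-\mathcal P^k$ is completely positive. For every state $\xi$ whose marginal on $B_1\cdots B_{n+1}$ is permutation invariant,*

$$0\le\mathrm{Tr}[\xi F_{\mathcal P^\perp}]\le\frac{k}{n+1}. \tag{11}$$

*(c) To precision $\eta$, the map $\mathcal P^D$ can be implemented with one run of a dilation of $\mathcal P$ and $\mathrm{poly}(a,n,k,\log D,\log(1/\eta))$ further gates.*

The proof is in Appendix A. The map $\mathcal P^D$ acts on the training outputs only through linear combinations of permutations, and then returns one of those registers. Informally, the discarded part $\mathcal P^\perp$ is the branch in which the learner predicts a direction that no training output contains. Eq. (11) says that such a prediction is rarely correct.

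**Proof of Theorem 1.** Conjugation by $h\otimes g$ takes $T_V$ to $T_{gVh^\dagger}$. Hence $G_n$ is invariant under collective rotations on either side, and step (iii) is its own twirl. Apply Theorem 5 to it. By parts (a) and (b), the error exceeds the bound in Eq. (10) by at most $d/(n+1)\le d^2/N$. ∎

### C. Runtime and optimality

The following lower bound, proved in Appendix B, completes the proof of Eq. (1).

**Theorem 6.** *Let the $N$ training inputs in $\mathbb C^d$ have any joint distribution that is invariant under a common rotation, and let the new input be independent and Haar random. Every emulator has error at least $(d^2-1)/\big(4N+2d(d+1)\big)$ for some $U\in\mathrm U(d)$.*

This includes independent Haar-random examples. It also includes any randomly rotated list of states with repetitions. So in the worst case, repeated copies and knowledge of the subspace together save at most a constant factor.

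By Theorem 5(c), the gate count of our algorithm is polylogarithmic in $D$. However, we do not know how to implement $M_n$ with a number of gates polynomial in $n$ and $k$. Replacing step (iii) gives an efficient emulator that uses more examples.

**Theorem 7.** *Under the assumptions of Theorem 1, error $O(\delta+\epsilon)$ is achievable with $O((d^4+\log(1/\epsilon))/\epsilon)$ examples and $\mathrm{poly}(d,1/\epsilon,\log D)$ gates.*

**Proof.** First let $D=d$. Using (S3), find an estimate $\hat\omega$ of $\omega$ with infidelity $\epsilon$ and failure probability $\epsilon$. For a channel $\mathcal N$ on $\mathbb C^d$, put

$$E_{\mathcal N}=\tfrac12\big[I-(\mathcal N^*\otimes\mathrm{id})(\mathrm{SWAP})\big].$$

Then $0\le E_{\mathcal N}\le I$, and the error of $\mathcal N$ is $2\,\mathrm{Tr}[\omega E_{\mathcal N}]$. Minimize $\mathrm{Tr}[\hat\omega E_{\mathcal N}]$ over channels to within $\epsilon$, which is a semidefinite program, and apply the result to the new input.

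By monotonicity of fidelity, every $0\le E\le I$ satisfies

$$\big|\sqrt{\mathrm{Tr}\,\omega E}-\sqrt{\mathrm{Tr}\,\hat\omega E}\big|=O(\sqrt\epsilon).$$

Applying this to the chosen channel and to $U$ shows that the error is $O(\delta+\epsilon)$. Theorem 5 extends this emulator to every $D$. ∎

### D. Example: Inputs outside the training distribution

The task in [1] is to emulate $U$ on every state of $\mathcal H$ (see also [19] on out-of-distribution learning). This is possible only when the inputs generate the full matrix algebra on $\mathcal H$. Whenever they do, single copies suffice for this task as well.

Take $\delta=0$ and $\epsilon=72d^2/N$. Let $\gamma$ be the largest number such that

$$\|Y\|_\mu^2\ge\gamma\min_c\|Y-cI\|_2^2\qquad\text{for all }Y\text{ on }\mathcal H.$$

The algebraic condition is equivalent to $\gamma>0$. On any pure input, the infidelity of $V$ is at most $\min_c\|U^\dagger V-cI\|_2^2\le\ell(V)/\gamma$.

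Taking $Y$ to be a rank-one projector shows that $\mathbb E\psi\ge(\gamma/2)I$. The probability of aborting is at most $\epsilon$ on the input $\mathbb E\psi$, so it is at most $2\epsilon/\gamma$ on every input. The error on every state in $\mathcal H$ is therefore at most $3\epsilon/\gamma$.

If the inputs form a 2-design in $\mathcal H$, then $\omega$ is proportional to $I+T_U$ on $\mathcal H\otimes U\mathcal H$. By covariance, all inputs then have the same error, and $O(d^2/\epsilon)$ examples suffice for all of them. For such samples the gap in [1] is of order $d^{-2}$, so the factor $(1-\lambda_\perp)^{-2}$ in that bound is already of order $d^4$.

### E. Approximate subspaces

Physical sources are seldom confined to a subspace exactly. The same algorithm handles them, with a larger working dimension.

**Theorem 8.** *Let $\mu$ be any distribution of pairs. Suppose that some unitary $U$ and some projector $\Pi$ of rank $d\ge1$ satisfy $\mathbb E|\langle\phi|U\Pi|\psi\rangle|^2\ge1-\delta$. If $d+5\sqrt{\delta N}+\log N\le k\le\sqrt N$, then the error of the algorithm is at most*

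$$\frac{40k^2}{N}\log\frac{2eN}{k^2}. \tag{12}$$

The proof is in Appendix C. Although about $\delta N$ examples may leave the subspace, they add only about $\sqrt{\delta N}$ rows to the Young diagrams.

In the noiseless case, let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\mathbb E\psi$. For any $d$ we may take $\delta=2\sum_{j>d}p_j$. With a suitable $k$, the error is thus

$$\widetilde O\Big(\min_d\Big\{\frac{d^2}{N}+\sum_{j>d}p_j\Big\}\Big) \tag{13}$$

for an arbitrary source, where $\widetilde O$ hides powers of $\log N$.

Neither term can be dropped in general. The first is required by Theorem 6. For the second, spread the tail probability over many more than $N$ orthogonal states, and let $U$ permute them at random.

## IV. OTHER VARIATIONS OF THE ALGORITHM

Theorem 5 makes no use of unitarity or purity, so it also yields emulators for open systems.

Let $\mathcal N$ be a channel and $\rho$ a random density operator. Assume that all inputs are supported in one unknown subspace of dimension at most $k$, and all outputs in another. For an input subspace of dimension $d$ and Kraus rank $r$, one can take $k=dr$. The error is now the trace distance between $\mathcal N(\rho)$ and the emulator's output state on the new input $\rho$, averaged over $\rho$.

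**Theorem 9.** *(a) Error $\epsilon$ is achievable with $\mathrm{poly}(k,1/\epsilon)$ independent examples of the form $\rho\otimes\rho\otimes\mathcal N(\rho)$, and $\mathrm{poly}(k,1/\epsilon,\log D)$ gates.*

*(b) If $\mathcal N$ is unitary, examples of the form $\rho\otimes\mathcal N(\rho)$ suffice.*

*(c) For general channels, no number of examples $\rho\otimes\mathcal N(\rho)$ can guarantee error below $1/18$, even for pure qubit inputs.*

The proof is in Appendix D. The mixed-state algorithm of [1] requires one sample that is close to pure. Parts (a) and (b) have no such requirement.

## V. FUTURE DIRECTIONS

The main remaining question is whether $O(d^2/\epsilon)$ examples and polynomially many gates can be achieved together. By Theorem 5, it is enough to settle this for $D=d$. We also do not know whether the logarithms in Eq. (13) are needed, or which exponents are optimal for channels.

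### Conclusion

Emulating a unitary from unknown quantum examples takes $\Theta(d^2/\epsilon)$ of them, each used once. This holds for every input distribution and in every ambient dimension. The optimal emulator combines a collective measurement that weighs all candidate unitaries at once with a general method for returning a prediction to an unknown subspace.

---

# Supplementary Material

## Appendix A: Returning a prediction to an unknown subspace (Proof of Theorem 5)

### 1. The construction

Let $\mathsf A=(\mathbb C^k)^{\otimes a}$ denote the input registers. We first apply $\mathcal R$ to them. For $D=k$, this is the twirl on the input side.

Let $\Xi:(\mathbb C^k)^{\otimes n}\otimes\mathsf A\to\mathbb C^k\otimes\mathsf E$ be an isometric dilation of $\mathcal P$. To twirl the output side, add a register $L^2(\mathrm U(k))$ to the environment and define the isometry

$$(\widetilde\Xi\Psi)(g)=(g\otimes I)\,\Xi\,(g^{\dagger\otimes n}\otimes I)\,\Psi .$$

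With $(L_hu)(g)=u(h^{-1}g)$, it satisfies

$$\widetilde\Xi\,h^{\otimes n}=(h\otimes L_h)\,\widetilde\Xi. \tag{A1}$$

By the Peter–Weyl theorem, $L^2(\mathrm U(k))=\bigoplus_\alpha\mathcal Q_\alpha\otimes\mathcal Q_\alpha^*$. Here $\alpha$ runs over non-increasing $k$-tuples of integers, and $L_h$ acts on the first factor. By Eq. (A1), $\alpha$ can occur only if $\mathbb C^k\otimes\mathcal Q_\alpha$ contains $\mathcal Q_\nu^k$ for a diagram $\nu$ with $n$ boxes. So $\alpha$ is obtained by lowering one entry of $\nu$ by one. Either it is a diagram with $n-1$ boxes, or $\alpha_k=-1$.

If $\alpha_k=-1$, we abort. Otherwise we embed $\mathcal Q_\alpha$ in $n-1$ registers by appending a fixed unit vector of $\mathcal S_\alpha$, and we regard the prediction as the $n$th register. Everything else goes to an environment $\mathsf E'$. This defines a contraction

$$C:(\mathbb C^k)^{\otimes n}\otimes\mathsf A\to(\mathbb C^k)^{\otimes n}\otimes\mathsf E'$$

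that commutes with $h^{\otimes n}$. By Schur's lemma, $C=\bigoplus_\nu I_{\mathcal Q^k_\nu}\otimes c_\nu$ for contractions $c_\nu:\mathcal S_\nu\otimes\mathsf A\to\mathcal S_\nu\otimes\mathsf E'$. Set

$$C^D=\bigoplus_{\nu\text{ with at most }k\text{ rows}}I_{\mathcal Q^D_\nu}\otimes c_\nu .$$

The map $\mathcal P^D$ applies $\mathcal R$ to the input registers, applies $C^D$, and returns the $n$th register.

The operator $C^D$ is a linear combination of permutations of the output registers, with operator coefficients that do not depend on $D$. Likewise, $\mathcal R^*$ maps every operator on $\mathsf A$ to a $D$-independent combination of permutations. Hence

$$F_{\mathcal P^D}=\mathcal R^*\big(C^{D\dagger}\,\mathrm{SWAP}_{n,n+1}\,C^D\big)=\pi_D(f)$$

for a fixed $f$. Since $\pi_D$ is faithful for large $D$, the element $f$ is self-adjoint and $\|f\|\le1$. Permutations commute with tensor powers of isometries, which completes the proof of (a).

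### 2. The discarded branch (Proof of Eq. (11))

Let $\Xi^\perp$ be the part of $\widetilde\Xi$ with $\alpha_k=-1$. The two branches have orthogonal environments, so $\mathcal P^\perp$ is the completely positive map obtained from $\mathcal R$ and $\Xi^\perp$. The twirl $\mathcal R$ does not affect the operator bound below, so we suppress it.

Write $e_{uv}=|u\rangle\langle v|$, and define

$$\Xi_u=\langle u|\Xi^\perp,\qquad X_{uv}=\Xi_u^\dagger\Xi_v,\qquad E_{uv}=\sum_{i=1}^n e_{uv}^{(i)},\qquad Y=\sum_uX_{uu}.$$

Here $\langle u|$ acts on the prediction, and $e^{(i)}_{uv}$ acts on $B_i$. Then $0\le Y\le I$, and

$$F^\perp:=F_{\mathcal P^\perp}=\sum_{u,v}X_{uv}\otimes e_{vu}.$$

For each $i$, consider the map $\Phi\mapsto\sum_v\Xi_v(|v\rangle_i\otimes\Phi)$. By Eq. (A1), it intertwines $h^{\otimes(n-1)}$ with a sum of representations having $\alpha_k=-1$. No such representation occurs in $(\mathbb C^k)^{\otimes(n-1)}$, so the map is zero. Consequently $\sum_v\Xi_vE_{vw}=0$, and

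$$\sum_vX_{uv}E_{vw}=0\qquad\text{for all }u,w. \tag{A2}$$

Differentiating the covariance relation gives $[E_{vw},X_{uv}]=\delta_{uw}X_{vv}-X_{uw}$. Summing over $v$ and using Eq. (A2),

$$\sum_vE_{vw}X_{uv}=\delta_{uw}Y-kX_{uw}.$$

Let $J=\sum_{i=1}^n\mathrm{SWAP}_{B_iB_{n+1}}=\sum_{v,w}E_{vw}\otimes e_{wv}$. The last identity says that

$$(J+k)\,F^\perp=Y\otimes I. \tag{A3}$$

The operator $J$ is a Jucys–Murphy element. On $\mathcal S_\lambda$, its eigenvalues are the contents $c$ (column minus row) of the removable boxes of $\lambda$. The multiplicity is $\dim\mathcal S_\nu$, where $\nu$ is the diagram that remains. In particular, $J+k\ge1$. Taking the adjoint of Eq. (A3) shows that $F^\perp$ commutes with $J$. Therefore

$$0\le F^\perp\le(J+k)^{-1}.$$

A permutation-invariant state is maximally mixed on each $\mathcal S_\lambda$. The hook-content formula reads $\dim\mathcal Q^k_\lambda=\dim\mathcal S_\lambda\prod_{\square\in\lambda}(k+c_\square)/(n+1)!$. So the expectation of $(J+k)^{-1}$ in the sector $\lambda$ is

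$$\sum_\nu\frac{\dim\mathcal S_\nu}{(k+c)\dim\mathcal S_\lambda}=\frac1{n+1}\sum_\nu\frac{\dim\mathcal Q^k_\nu}{\dim\mathcal Q^k_\lambda}\le\frac k{n+1}.$$

The inequality holds because the $\mathcal Q^k_\nu$ are distinct summands of $\mathcal Q_\lambda^k\otimes(\mathbb C^k)^*$. This proves (b).

### 3. The circuit

The isometry $\widetilde\Xi$ consists of $n$ controlled gates $g^\dagger$, the dilation $\Xi$, and one controlled gate $g$. The embedding of $\mathcal Q_\alpha$ is an inverse Schur transform. Thus (S1) and (S2) implement $C$, with a flag for aborting.

To apply $C^D$, perform the Schur transform in dimension $D$, and abort if $\nu$ has more than $k$ rows. Set the factor $\mathcal Q^D_\nu$ aside, and put the highest-weight vector of $\mathcal Q^k_\nu$ in its place. Apply the inverse Schur transform in dimension $k$, and then apply $C$. Since $C$ changes neither $\nu$ nor the substituted vector, the earlier steps can now be undone coherently. This proves (c). ∎

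## Appendix B: The lower bound (Proof of Theorem 6)

The argument uses an uncertainty relation, in the spirit of Ozawa's bounds for gates under conservation laws [20].

We may assume $D=d$ and that $\mathcal P$ is trace preserving. Indeed, replacing an abort, or an output outside $\mathbb C^d$, by a fixed state in $\mathbb C^d$ cannot increase the error. Twirling cannot increase the worst-case error either, so we assume that $\mathcal P$ is its own twirl.

The channel induced on the new input is then a depolarizing channel followed by $U$. It maps each traceless $X$ to $s\,UXU^\dagger$, for a real number $s$ independent of $U$. Its error is $(1-s)(1-1/d)$.

Write $\mathrm{tr}=\mathrm{Tr}/d$. Let $\sigma_0=I,\sigma_1,\dots,\sigma_{d^2-1}$ be Hermitian matrices with $\mathrm{tr}(\sigma_a\sigma_b)=\delta_{ab}$. They satisfy $\sum_{a\ge1}\sigma_a^2=(d^2-1)I$, and $\sum_{a\ge1}\sigma_aX\sigma_a=-X$ for traceless $X$. Expand

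$$\mathcal P^*(\sigma_a)=\sum_{b\ge0}O_{ab}\otimes\sigma_b,$$

where the $O_{ab}$ are observables on the examples.

From now on $a,b\ge1$. Kadison's inequality states that $\mathcal P^*(\sigma_a)^2\le\mathcal P^*(\sigma_a^2)$. Taking the normalized trace over the new input and summing over $a$ gives $\sum_{a,b}O_{ab}^2\le(d^2-1)I$. The mean of $O_{ab}$ is $s\,\mathrm{tr}(\sigma_aU\sigma_bU^\dagger)$. So at $U=I$,

$$\sum_{a,b}\mathrm{Var}(O_{ab})\le(d^2-1)(1-s^2). \tag{B1}$$

Fix $a,b$, and take $U=e^{-itH}$ with $H=i[\sigma_a,\sigma_b]$. At $t=0$, the mean of $O_{ab}$ has derivative $s\,\mathrm{tr}H^2$. Conditional on the training inputs, the examples evolve under

$$\widehat H=\sum_i\big(H^{(B_i)}-\langle\psi_i|H|\psi_i\rangle\big).$$

Each $\psi_i$ is Haar distributed, so $\mathbb E\langle\widehat H^2\rangle=\frac{Nd}{d+1}\mathrm{tr}H^2$. The derivative also equals $\mathbb E\langle i[\widehat H,O_{ab}]\rangle$. By Cauchy–Schwarz, its square is at most $4\,\mathbb E\langle\widehat H^2\rangle\,\mathrm{Var}(O_{ab})$. Hence

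$$\mathrm{Var}(O_{ab})\ge\frac{s^2(d+1)}{4Nd}\,\mathrm{tr}\big[(i[\sigma_a,\sigma_b])^2\big].$$

The two identities for the $\sigma_a$ show that the traces on the right sum to $2d^2(d^2-1)$. Comparing with Eq. (B1) gives $1-s^2\ge s^2d(d+1)/(2N)$. Therefore

$$1-s\ge\frac{1-s^2}{2}\ge\frac{d(d+1)}{4N+2d(d+1)} .$$

Multiplying by $1-1/d$ proves the theorem. ∎

## Appendix C: Approximate subspaces (Proof of Eq. (12))

We need an inequality of postselection type [21].

**Lemma 10.** *For every $V\in\mathrm U(k)$, we have $K_V^{\otimes n}\le\binom{n+k^2-1}{n}G_n$.*

**Proof.** For a vector $\Phi$,

$$\langle\Phi|K_V^{\otimes n}|\Phi\rangle=\big\|\big(K_I^{1/2}(I\otimes V^\dagger)\big)^{\otimes n}\Phi\big\|^2 .$$

Each component of the vector on the right is a homogeneous polynomial of degree $n$ in the entries of $\overline V$. These polynomials form a translation-invariant subspace of $L^2(\mathrm U(k))$, of dimension $q\le\binom{n+k^2-1}{n}$. For an orthonormal basis $u_j$ of this subspace, invariance makes $\sum_j|u_j(V)|^2$ constant, and so equal to $q$. By Cauchy–Schwarz, every $u$ in the subspace satisfies $|u(V)|^2\le q\int|u|^2$. Summing over components proves the claim. ∎

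Enlarging $D$ if necessary, assume $D\ge k$. Let $\mathcal R_2$ apply $\mathcal R$ separately to the $N$ input registers and the $N$ output registers. It satisfies Eq. (3) for $\mathbb C[S_N\times S_N]$, where $z$ now restricts both diagrams to at most $k$ rows. Put $\widetilde\omega=\mathcal R_2(\omega^{\otimes N})$. This subnormalized state need not be a mixture of product states, but the operator inequality (6) still applies to it.

### 1. The number of rows

Define the projector

$$P=\tfrac12(I+T_U)(\Pi\otimes U\Pi U^\dagger)$$

on $\mathbb C^D\otimes\mathbb C^D$. By Cauchy–Schwarz,

$$\mathrm{Tr}[P(\psi\otimes\phi)]=\tfrac12\big(\|\Pi|\psi\rangle\|^2\,\|\Pi U^\dagger|\phi\rangle\|^2+|\langle\phi|U\Pi|\psi\rangle|^2\big)\ge|\langle\phi|U\Pi|\psi\rangle|^2 .$$

So $\mathrm{Tr}[P\omega]\ge1-\delta$. In particular, the $d$ largest eigenvalues of each marginal of $\omega$ sum to at least $1-\delta$.

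We use a standard consequence of the RSK correspondence [22]. For a state $\rho^{\otimes N}$, the number of rows of $\lambda$ is distributed as the length of the longest strictly decreasing subsequence of $N$ independent letters, drawn according to the spectrum of $\rho$.

Put $r=k-d$. A strictly decreasing subsequence of length $k$ contains at least $r$ letters outside the $d$ most likely ones. By a union bound, the probability that one exists is at most

$$\binom Nr\frac{\delta^r}{r!}\le\Big(\frac{e^2\delta N}{r^2}\Big)^r\le e^{-r}\le\frac1N .$$

Applying this to both sides gives $\mathrm{Tr}[\omega^{\otimes N}\pi_D(1-z)]\le2/N$.

Let $f_n$ be the element given by Theorem 5 for step (iii). The error for this value of $n$ is $\mathrm{Tr}[\omega^{\otimes N}\pi_D(1-f_n)]$. Split it according to $z$ and $1-z$. By Eqs. (3) and (11), it is at most

$$\frac4N+\mathrm{Tr}[\widetilde\omega(I-F_n)]+\frac k{n+1}.$$

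Now average over $n$, and use Eq. (6) together with $G_{N/2}\le I$. This gives

$$\mathrm{err}\le\frac{4+2k}{N}+\frac8N\,\mathrm{Tr}\big[\widetilde\omega\,(-\log G_N)\big]. \tag{C1}$$

### 2. The potential

For $S\subseteq\{1,\dots,N\}$, let $P_S$ act as $I-P$ on the pairs in $S$ and as $P$ on the others. Put $\xi_S=P_S\,\omega^{\otimes N}P_S$, and let $G_{S^c}$ be the operator (4) on the pairs outside $S$. Since $K_V\ge I/2$,

$$G_N^{-1}\le2^{|S|}\,G_{S^c}^{-1}\otimes I .$$

The operator $G_{S^c}^{-1}$ is invariant under collective rotations on each side. It therefore equals $\pi_k(x)$ for a positive group-algebra element $x$ that involves only the registers outside $S$. As $z$ is central, $zx\le x$. So Eq. (3) gives

$$\mathrm{Tr}[\mathcal R_2(\xi_S)\,G_N^{-1}]\le2^{|S|}\,\mathrm{Tr}[\xi_S\,\pi_D(x)].$$

On each pair outside $S$, the state $\xi_S$ is supported in the range of $P$. Identify the ranges of $\Pi$ and $U\Pi U^\dagger$ with one subspace of $\mathbb C^k$, in such a way that $U$ becomes the identity. Then $K_I$ acts as the identity on the range of $P$, and the last trace can be evaluated in dimension $k$. Inverting the inequality in Lemma 10 gives

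$$\mathrm{Tr}[\mathcal R_2(\xi_S)\,G_N^{-1}]\le2^{|S|}\binom{N+k^2-1}{N}\mathrm{Tr}\,\xi_S. \tag{C2}$$

Let $m=k^2$ and $P'=\sum_{|S|\le m}P_S$. Define

$$\xi'=P'\omega^{\otimes N}P',\qquad\xi''=(I-P')\,\omega^{\otimes N}(I-P').$$

The binomial tail bound gives $\mathrm{Tr}\,\xi''\le(e\delta N/m)^m\le e^{-m}\le1/N$. The pinching inequality gives

$$\omega^{\otimes N}\le2\xi'+2\xi'',\qquad\xi'\le\Big(\frac{eN}{m}\Big)^m\sum_{|S|\le m}\xi_S .$$

Since $\binom{N+m-1}{N}\le(2eN/m)^m$, Eq. (C2) implies

$$\mathrm{Tr}[\mathcal R_2(\xi')\,G_N^{-1}]\le e^t,\qquad t=2m\log(2eN/m).$$

On $\mathcal R_2(\xi')$ we use $-\log G_N\le t+e^{-t}G_N^{-1}$, and on $\mathcal R_2(\xi'')$ we use $0\le-\log G_N\le N$. Hence

$$\mathrm{Tr}[\widetilde\omega\,(-\log G_N)]\le2(t+1)+2 .$$

Eq. (C1) now bounds the error by $(16t+2k+36)/N$. Since $k\ge2$ and $m\le N$, this implies Eq. (12). ∎

## Appendix D: Mixed states and channels (Proof of Theorem 9)

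### 1. Two copies suffice

First let $D=k$. Put

$$\Gamma=\mathbb E\,\rho\otimes\rho,\qquad\omega=\mathbb E\,\rho\otimes\mathcal N(\rho)=(\mathrm{id}\otimes\mathcal N)(\Gamma).$$

Both are marginals of the state of an example. By (S3), we can find estimates $\hat\Gamma$ and $\hat\omega$ with trace-norm error $\zeta$ and failure probability $\epsilon/2$.

Using a semidefinite program, choose a channel $\mathcal N'$ with $\|(\mathrm{id}\otimes\mathcal N')(\hat\Gamma)-\hat\omega\|_1\le3\zeta$. This is possible because $\mathcal N$ achieves $2\zeta$. The difference $\Delta=\mathcal N'-\mathcal N$ then satisfies $\|(\mathrm{id}\otimes\Delta)(\Gamma)\|_1\le5\zeta$. Since $\|\Delta\|_\diamond\le2$,

$$\mathbb E\|\Delta(\rho)\|_1^2\le k\,\mathbb E\|\Delta(\rho)\|_2^2=k\,\mathrm{Tr}\big[\mathrm{SWAP}\,(\Delta\otimes\Delta)(\Gamma)\big]\le10k\zeta .$$

With $\zeta=\epsilon^2/(10k)$, applying $\mathcal N'$ to the new input gives error at most $\epsilon$.

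Now apply Theorem 5 to this emulator. The error increases by at most the probability of aborting, which we bound as follows. Let $\beta=\mathbb E\,\mathcal N(\rho)$. Let $\tau$ and $\tau^\perp\le\tau$ be the average outputs of $\overline{\mathcal P}$ and $\mathcal P^\perp$. Then $\frac12\|\tau-\beta\|_1\le\epsilon$.

Placing an independent copy of $\beta$ in $B_{n+1}$, Eq. (11) gives $\mathrm{Tr}[\tau^\perp\beta]\le k/(n+1)$. Let $\Pi_0$ project onto the eigenvalues of $\beta$ below $n^{-1/2}$. Then

$$\mathrm{Tr}\,\tau^\perp\le\sqrt n\,\mathrm{Tr}[\tau^\perp\beta]+\mathrm{Tr}[\tau\,\Pi_0]\le\frac{2k}{\sqrt n}+\epsilon .$$

The total error is at most $2\epsilon+2k/\sqrt n$. Taking $n\ge k^2/\epsilon^2$ and rescaling $\epsilon$ proves (a).

### 2. One copy suffices for unitaries

Rearranging the entries of $\Gamma$ gives the map $\Gamma':X\mapsto\mathbb E\,\rho\,\mathrm{Tr}(\rho X)$, which is positive semidefinite on Hilbert–Schmidt space. The same rearrangement of $\omega$ gives $\omega'=\mathcal N\circ\Gamma'$.

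If $\mathcal N$ is a unitary channel, it is a unitary operator on Hilbert–Schmidt space. Hence $\Gamma'=|\omega'|$, where $|X|=(X^\dagger X)^{1/2}$. The inequality $\big\||X|-|Y|\big\|_2\le\sqrt2\,\|X-Y\|_2$ of [23] then turns an estimate of $\omega$ into an estimate of $\Gamma$, with a loss of at most a factor $\sqrt2\,k$ in trace norm. The rest of the previous argument is unchanged, which proves (b).

### 3. One copy fails for channels

For $p\in\{1/3,2/3\}$, let the input be a random eigenstate of the Pauli matrix $X$ with probability $p$, and a random eigenstate of $Z$ otherwise. Let $\mathcal N_p$ dephase completely in the $X$ basis with probability $1-p$, and in the $Z$ basis otherwise. For both values of $p$,

$$\mathbb E\,\rho\otimes\mathcal N_p(\rho)=\frac14\Big[I+\frac29\,(X\otimes X+Z\otimes Z)\Big].$$

Every emulator therefore induces the same channel in the two cases, however many examples it receives.

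On each of the four inputs, the two correct outputs are at trace distance $1/6$. Each of these inputs has probability at least $1/6$ in both cases. By the triangle inequality, the two errors sum to at least $4/36$, so one of them is at least $1/18$. This proves (c). ∎
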